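\documentclass[11pt,draftcls]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Capacity Region of the Physically Degraded Broadcast Relay Channel Is Not Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source, helped by one relay, sends a common message to two destinations and a private message to the stronger one. The network is memoryless and physically degraded, with the relay stronger than both destinations. Without the relay, or with a single destination, capacity is given by a classical single-letter formula, and Behboodi and Piantanida conjectured such a formula for the whole network. We prove that no algorithm, given a channel of this class with arbitrary finite alphabets and rational transition probabilities, approximates its capacity region to within any fixed number of bits. This holds even if the relay observes the source input without noise. The conjecture is therefore false, and no computable formula can replace it. We then turn to fixed small alphabets, with a binary source input and twelve relay inputs. For a family of such channels we find exactly a low-rate limit of a weighted sum capacity, and it has infinitely many phase transitions. Already for these alphabets, then, the capacity region has no finite-letter formula with auxiliary variables of bounded cardinality.
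\end{abstract}

\section{Introduction}

Relaying and broadcasting are the two ingredients of a cooperative downlink, and each is well understood when the channel is degraded. Decode-and-Forward achieves the capacity of the physically degraded relay channel \cite{CE}, and superposition coding achieves the capacity region of the degraded broadcast channel \cite{Cover,Gallager}. In both cases the answer is a maximization of mutual informations over a finite-dimensional simplex.

The two are combined in the broadcast relay channel with common relay (BRC-CR), for which Kramer \textit{et al.} \cite{KGG} gave inner bounds. Bhaskaran \cite{Bhaskaran} solved the degraded Gaussian case. Behboodi and Piantanida \cite{BP} improved the inner bounds and solved a semi-degraded class. They also conjectured a single-letter capacity region for the degraded BRC-CR, where the relay is stronger than both destinations; their journal paper \cite{BPj} gives separate inner and outer bounds for it. Wang \textit{et al.} \cite{WWM} examined the three possible positions of the relay in the degradation order. They obtained the capacity region for two of them and left this one open.

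We show that the remaining case has no solution of the kind that was sought. First, its capacity region cannot be computed from the transition probabilities, even approximately. The channels in this result have unbounded alphabets. Second, for certain fixed small alphabets the region has no finite-letter formula with bounded auxiliaries, whatever the cardinality bounds. Both results concern formulas valid for a class of channels.

Uncomputability is known for finite-state channels \cite{EP}, for large Gaussian networks \cite{Wyd}, and, by a result of Peng reported in \cite{Wyd}, for general relay and interference channels. These results do not cover our network, in which each relay channel and the broadcast channel has a computable single-letter capacity. Whether single-letter formulas must exist was asked by K\"orner \cite{Korner}. Formulas with bounded auxiliaries were excluded for channels with memory in \cite{Agarwal}, and o-minimality, which we also use, is applied to a capacity function in \cite{onebit}. Some restriction on formulas is necessary, since Li \cite{Li} has shown that first-order formulas with unbounded auxiliaries express very general capacity regions.

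Our source of undecidability is the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests \cite{BCLV,BCV}. The main new step is a converse that runs two coupled copies of a code and extracts permutations from any nearly optimal code. Our converses were suggested by the monotones for secure two-party sampling in \cite{PP} and by the auxiliary receivers of \cite{GN}. Relay schedules that carry information, used in our second result, appear for instance in \cite{VWL}. Section II contains the definitions and results, Section III two general lemmas, and Sections IV and V the proofs.

\section{Problem Definitions and Main Results}

\subsection{Problem Definition}

A BRC-CR has a source input $X$, a relay input $X_1$, a relay output $Z$ and destination outputs $Y_1,Y_2$. All alphabets are finite and the channel is memoryless. Logarithms are to base 2, and $x_+=\max\{x,0\}$.

\begin{definition}[Degraded BRC-CR]
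The channel is degraded if its law factors as
$P(z|x,x_1)\,P(y_1|z,x_1)\,P(y_2|y_1)$.
\end{definition}

This implies the Markov conditions that define the degraded class in \cite{BP}.

\begin{definition}[Codes and capacity]
A code of length $n$ maps independent uniform messages $(W_0,W_1)$ to $X^n$ and makes each $X_{1i}$ a function of $Z^{i-1}$. Destination 1 decodes both messages and destination 2 decodes $W_0$. The capacity region $\mathscr{C}$ is the closed set of rate pairs $(R_0,R_1)$ achievable with vanishing error probability. We write
\[
C^\star\doteq\max\{2R_0+R_1:(R_0,R_1)\in\mathscr{C}\}.
\]
\end{definition}

Average and maximal error give the same region. Indeed, one can keep the better half of the common messages, keep for each the better half of the private messages, and renumber.

\subsection{Uncomputability of the Capacity Region}

\begin{theorem}\label{thm:1}
For every integer $d\geq1$ there is an algorithm that maps each Turing machine to a rational number $t$ and a degraded BRC-CR, with finite alphabets, rational transition probabilities and $Z=X$, such that
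\[
C^\star\geq t+d\ \text{ if the machine halts},\qquad C^\star\leq t-d\ \text{ otherwise}.
\]
\end{theorem}

\emph{Main ideas:} The source holds two long symbols of the common message. It sends one of them to the relay, selected by a bit of the private message. Later the relay repeats this symbol while the source sends the other. Together they present the whole pair to the weak destination, whatever the private bit, and the relay never receives a symbol twice. A code must decide which later time is matched with which earlier one. We design channels on which every nearly optimal code contains such matchings, and on which the rate measures how well the matchings, viewed as permutations, pass a prescribed test.

\emph{Comparison to existing rate regions:} Conjecture 1 of \cite{BP} states that $\mathscr{C}$ is the union, over all $P_{VUX_1X}$, of the regions
\begin{align*}
R_0&\leq I(U,V;Y_2),\\
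R_0+R_1&\leq\min\{I(X;Z|V,X_1),I(X,X_1;Y_1)\},\\
R_0+R_1&\leq\min\{I(X;Z|X_1,U,V),I(X,X_1;Y_1|U,V)\}+I(U,V;Y_2).
\end{align*}
Absorbing $V$ into $U$ does not shrink these regions, and the support lemma then allows $|\mathscr{U}|\leq|\mathscr{X}||\mathscr{X}_1|+2$. So the maximum of $2R_0+R_1$ over the conjectured region is computable. Since halting is undecidable, we obtain the following.

\begin{corollary}
No algorithm approximates $C^\star$ to within a fixed number of bits for all degraded BRC-CRs with finite alphabets and rational transition probabilities. In particular Conjecture 1 of \cite{BP} is false, and every computable inner or outer bound misses $C^\star$ by arbitrarily large amounts on this class.
\end{corollary}

\subsection{Channels with Small Alphabets}

Fix $0<\gamma<1$, $0<\delta<1/4$ and $0<\epsilon<1/10$. The source sends $X\in\{0,1\}$. The relay chooses a mode (idle, listen or talk), a sign $D\in\{\pm1\}$ and a bit $D_0$. It observes $Z=X\,\one\{\text{listen}\}$. Put $J=\one\{\text{talk}\}$ and
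\[
f_0=J+Z,\qquad f_1=J-Z,\qquad f_2=D\sqrt{6-6Z-(2+4\gamma)J}.
\]
Given the inputs, let $T_0,T_1,T_2$ be independent signs with means $\sqrt{2\epsilon\ln2}\,f_j$, $j=0,1,2$. Let $L_0$ be the output of an independent binary erasure channel with input $D_0$ and capacity $\delta\log(1/\delta)$. The destinations observe $Y_2=(L_0,T_0)$ and $Y_1=(Y_2,T_1,T_2)$. This is a degraded BRC-CR with
\begin{equation}\label{eq:sizes}
(|\mathscr{X}|,|\mathscr{X}_1|,|\mathscr{Z}|,|\mathscr{Y}_1|,|\mathscr{Y}_2|)=(2,12,2,24,6).
\end{equation}

\begin{theorem}\label{thm:2}
For these channels and every $\gamma\in(0,1)$,
\[
\lim_{\delta\to0}\ \limsup_{\epsilon\to0}\left|\frac{2\delta\log(1/\delta)+6\epsilon-C^\star}{\epsilon\delta}-F(\gamma)\right|=0,
\]
where, for $k=2,3,\dots$,
\[
F(\gamma)=2+\frac2k+2(k-1)\gamma-\frac{k(k^2-1)}{6}\gamma^2
\qquad\text{if }\ \frac{2}{k(k+1)}\leq\gamma\leq\frac{2}{k(k-1)}.
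\]
\end{theorem}

Here $k$ is the number of times the source repeats each pulse in an asymptotically optimal code.

\begin{definition}[Finite-letter formula]
For given channel alphabets, a finite-letter formula is a condition on the channel law and the rates that is built as follows. It starts from finitely many polynomial inequalities in the rates, in real parameters, and in the probabilities and entropies of random variables with fixed finite ranges. It combines them by Boolean operations and by quantifiers over distributions and parameters. Any fixed number of channel uses may appear, as may closures and convex hulls.
\end{definition}

\begin{corollary}
No finite-letter formula describes the capacity regions of all degraded BRC-CRs with the alphabet sizes \eqref{eq:sizes}.
\end{corollary}

\begin{IEEEproof}
Such a formula is first-order definable in the real field with exponentiation. By Wilkie's theorem \cite{Wilkie}, every subset of $\mathbb{R}$ definable there is a finite union of points and intervals. Maxima, limits and derivatives preserve definability. Hence $F$ would be definable, and so would the set of points where $F$ is not twice differentiable. But that set is $\{2/(k(k+1)):k\geq2\}$, which is infinite and contains no interval.
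\end{IEEEproof}

\section{Inner and Upper Bounds for Probe Channels}

All our channels have the following form. The relay input is $X_1=(A,D_0,D_1)$, and $Z$ is a function of $(X,A)$. For $j=0,1$, the \emph{link} output $L_j$ is $D_j$ passed through an erasure channel of capacity $c_j$. The \emph{probes} $(T,T')$ are the outputs of a channel with input $(Z,A)$. These three channels act independently, and
\[
Y_2=(L_0,T),\qquad Y_1=(Y_2,L_1,T').
\]
Such a \emph{probe channel} is degraded, and in any code all inputs are functions of the messages.

An \emph{$m$-letter scheme} consists of independent finite random variables $U_0,U_1$, a word $X^m$ that is a function of them, and functions $A_i=A_i(Z^{i-1})$, such that $Z^m$ determines $(U_0,U_1)$.

\begin{lemma}\label{lem:in}
For every $m$-letter scheme, all rates satisfying
\begin{align*}
mR_0&\leq\min\{H(U_0),\ mc_0+I(U_0;T^m)\},\\
mR_1&\leq\min\{H(U_1),\ mc_1+I(U_1;T^m,T'^m|U_0)\}
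\end{align*}
are achievable.
\end{lemma}

\begin{IEEEproof}
\textit{Code Generation:} For $j=0,1$ and each message $w_j$, draw $n$ i.i.d.\ copies of $U_j$ and, independently, a uniform word $D_j^{mn}$.

\textit{Encoding Part:} In each block, source and relay run the scheme $n$ times on the $U$-words of the current messages. The relay also sends the $D$-words of the previous messages.

\textit{Decoding Part:} The relay learns both $U$-words exactly. With high probability they identify the messages if $mR_j<H(U_j)$. Each destination decodes $w_0$ from $T$ in one block and $L_0$ in the next. Averaged over the codebooks, this is the memoryless channel $(U_0,D_0^m)\to(T^m,L_0^m)$, whose mutual information is $I(U_0;T^m)+mc_0$. Destination 1 then knows the $U_0$-word and decodes $w_1$ in the same way from $(T,T')$ and $L_1$. The cost of one extra block vanishes as the number of blocks grows.
\end{IEEEproof}

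\begin{lemma}\label{lem:out}
Every sequence of codes achieving $(R_0,R_1)$ satisfies $H(W_0,W_1|Z^n)=o(n)$ and
\begin{align}
nR_0&\leq nc_0+I(W_0;T^n)+o(n),\label{eq:o1}\\
n(R_0+R_1)&\leq n(c_0+c_1)+I(W_0;T^n)+I(W_1;T^n,T'^n|W_0)+o(n).\label{eq:o2}
\end{align}
\end{lemma}

\begin{IEEEproof}
The first claim follows from Fano's inequality and the Markov chain $(W_0,W_1)-Z^n-Y_1^n$. Fano's inequality also gives, up to $o(n)$,
\begin{align*}
nR_0&\leq I(W_0;T^n)+I(W_0;L_0^n|T^n),\\
nR_1&\leq I(W_1;T^n,T'^n|W_0)+I(W_1;L_0^n|W_0,T^n,T'^n)+nc_1.
\end{align*}
By the chain rule, the two terms containing $L_0^n$ sum to at most $I(W_0,W_1,T^n,T'^n;L_0^n)\leq nc_0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:1}}

\subsection{Results Used}

Let $\mathbb{F}$ be the free group on a finite set $S$, with identity $e$ and word length $|\cdot|$. A \emph{subgroup test} $\mathcal{T}$ consists of $S$, a finite set $K\subset\mathbb{F}$, and finitely many predicates $\phi_c:\{0,1\}^K\to\{0,1\}$ with rational probabilities $p_c$. For a homomorphism $\sigma$ from $\mathbb{F}$ to the permutations of $[N]=\{1,\dots,N\}$, put
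\[
\theta^\sigma(i)=\big(\one\{\sigma(w)i=i\}\big)_{w\in K},\qquad
\val(\sigma)=\frac1N\sum_{i=1}^N\sum_cp_c\,\phi_c(\theta^\sigma(i)).
\]
The \emph{sofic value} $\val(\mathcal{T})$ is the supremum of $\val(\sigma)$ over all $N$ and $\sigma$. We use three known results.

\begin{itemize}
\item[(F1)] \cite[Section 7]{BCLV}, \cite{BCV}. From a Turing machine one can compute a test $\mathcal{T}$ and a rational $\lambda>0$ such that $\val(\mathcal{T})=1$ if the machine halts and $\val(\mathcal{T})\leq1-\lambda$ otherwise.
\item[(F2)] \cite{Marton}. A random vector in $\{\pm1\}^{m}$ with entropy $m-h$ bits can be coupled with a uniform one so that their expected Hamming distance is at most $\sqrt{mh/2}$.
\item[(F3)] \cite{FKN}. There is an absolute integer $K_0\geq1$ with the following property. If $\xi$ is uniform on $\{\pm1\}^m$ and $f$ is a sign jointly distributed with $\xi$, then for some $j$ and some fixed choice of sign,
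\[
\Pr\{f\neq\pm\xi_j\}\leq K_0\,\delta(f),\qquad \delta(f)\doteq1-\sum_{j'}(\E f\xi_{j'})^2.
\]
\end{itemize}

In \cite{FKN}, $f$ is a function of $\xi$. For the general case put $l=\sum_j\E[f\xi_j]\xi_j$ and apply that result to $f'=\mathrm{sgn}\,l$. Indeed $\delta(f')\leq\E(f'-l)^2\leq\E(f-l)^2=\delta(f)$ and $\Pr\{f\neq f'\}\leq\delta(f)$.

Fix a test $\mathcal{T}$. Throughout this section, the constants in $O(\cdot)$ depend only on $\mathcal{T}$ and can be computed from it.

\subsection{Construction of the Channel}

\emph{Labels.} Let $\Sigma=S\cup S^{-1}\cup\{e\}$, and let $\ell\geq2$ bound the lengths of the words in $K$. A \emph{label} $\mu$ consists of signs $u_{w,k}$ for $w\in\mathbb{F}$ and $|w|\leq k\leq\ell$, signs $v_s$ for $s\in\Sigma$, one further sign $v_\circ$, and a pattern $\theta\in\{0,1\}^K$, subject to
\begin{equation}\label{eq:label}
\theta_w=1\ \Longrightarrow\ u_{w,\ell}=u_{e,\ell}.
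\end{equation}
We write $u_\circ=u_{e,0}$ and call $u_\circ,v_\circ$ the \emph{fresh} signs. The other signs are \emph{copies}, enumerated as $f_0,\dots,f_{r-1}$. The \emph{origin} of a copy is $u_\circ$ if it is some $u_{w,k}$, and $v_\circ$ if it is some $v_s$.

\emph{Transports.} A transport is a pair $(\alpha,\beta)$ of sign-valued functions of the label. We use two kinds, with multiplicities.
\begin{itemize}
\item The \emph{double} transports are $(u_{w,k}v_\circ,\ u_{ws,k+1}v_s)$ for $|w|\leq k<\ell$ and $s\in\Sigma$. Number them $h=0,\dots,r'-1$, and give number $h$ the multiplicity $2^h$.
\item The \emph{single} transports are $(\text{origin of }f_a,\ f_a)$ for $0\leq a<r$. Their multiplicities are $\Omega\omega_a$, where $\omega_a=(r+1)^r+(r+1)^a$ and $\Omega=100K_02^{r'}$.
\end{itemize}
Let $(\alpha_g,\beta_g)$, $g=1,\dots,G$, list all transports with multiplicity. For $w\in K$ put
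\[
b_w^\pm=\begin{cases}u_{w,\ell}u_{e,\ell}&\text{if }\theta_w=0,\\ \pm u_\circ&\text{if }\theta_w=1.\end{cases}
\]
By \eqref{eq:label},
\begin{equation}\label{eq:theta}
\theta_w=u_{w,\ell}u_{e,\ell}-\tfrac12(b_w^++b_w^-).
\end{equation}
Let $\mathcal{B}$ be the list of all the functions $\alpha_g$, $\beta_g$ and $b_w^\pm$. An extra subscript $i$ denotes the value at time $i$.

\emph{The channel.} Let $\kappa$ be a large integer and $\epsilon=\kappa^{-3}$. A \emph{symbol} is an element of $\{0,1\}^\kappa$. The source input consists of the two fresh signs and of symbols $P_g,Q_g$ for each $g$, and $Z=X$. The relay variable $A$ consists of the rest of a label and of a symbol $P_g'$ for each $g$. Put
\[
E_g=(P_g',Q_g)\ \text{ if }\beta_g=1,\qquad E_g=(Q_g,P_g')\ \text{ if }\beta_g=-1.
\]
The links carry $2G\kappa$ bits and $2$ bits, and each is erased with probability $1/\kappa$. Thus $c_0=2G(\kappa-1)$ and $c_1=2-2/\kappa$. Each probe independently reveals one function of the inputs, or else shows an erasure:
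\begin{itemize}
\item $T$ reveals each pair $(\alpha_g,P_g)$ and each $E_g$ with probability $\epsilon$.
\item $T'$ reveals each $\alpha_g$ and, by separate probes, each $b\in\mathcal{B}$ with probability $\epsilon$. It also reveals each $u_\circ\phi_c(\theta)\in\{0,\pm1\}$ with probability $\epsilon p_c/\kappa$.
\end{itemize}

\begin{proposition}\label{prop}
Let $B_\kappa=2c_0+c_1+\epsilon(6G\kappa+2G+|\mathcal{B}|)$. For all $\kappa$ above a threshold computable from $\mathcal{T}$,
\[
\big|\kappa^4(C^\star-B_\kappa)-\val(\mathcal{T})\big|=O(\kappa^{-1/8}).
\]
\end{proposition}

The proposition implies Theorem \ref{thm:1}. Take $\mathcal{T}$ and $\lambda$ from (F1), and compute $\kappa$ for which the error is at most $\lambda/4$. Then $C^\star$ lies at distance at least $\lambda\kappa^{-4}/4$ from $B_\kappa+\kappa^{-4}(1-\lambda/2)$, above it if the machine halts and below it otherwise. Now take $q$ parallel copies of the channel. Their capacity region is exactly $q\mathscr{C}$: one can run $q$ independent codes, and conversely a code of length $n$ for the copies is a code of length $qn$ for one channel. Any $q\geq4d\kappa^4/\lambda$ gives the theorem.

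\subsection{Achievability}

Fix $\sigma$ acting on $[N]$. We build a scheme of length $m=qN$, with times indexed by pairs $(t,p)\in[q]\times[N]$ in lexicographic order. Let $U_1$ consist of the $2m$ fresh signs, independent and uniform. For $t>\ell$ the relay sets
\[
u_{w,k}(t,p)=u_\circ(t-k,\sigma(w)p),\qquad v_s(t,p)=v_\circ(t-1,\sigma(s)p),\qquad\theta(t,p)=\theta^\sigma(p).
\]
This is strictly causal, since $k\geq1$ for a copy, and it satisfies \eqref{eq:label}. For $t\leq\ell$ the relay's part of the label is fixed.

At each time $i=(t,p)$ with $t>2\ell$ we have $\beta_{g,i}=\alpha_{g,\psi_g(i)}$ for an injective map $\psi_g$ to earlier times. Namely, $\psi_g(t,p)=(t-k,\sigma(w)p)$ for the single transport to $u_{w,k}$. For the single transport to $v_s$ and for the double transports with letter $s$, it is $\psi_g(t,p)=(t-1,\sigma(s)p)$. For each such $i$ and each $g$, draw independent uniform symbols $M_{g,i}(1),M_{g,i}(-1)$ and set
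\[
P_{g,\psi_g(i)}=M_{g,i}(\beta_{g,i}),\qquad P'_{g,i}=P_{g,\psi_g(i)},\qquad Q_{g,i}=M_{g,i}(-\beta_{g,i}).
\]
The remaining source symbols are independent and uniform, and the remaining relay symbols are fixed. Let $U_0$ consist of all $2Gm$ symbols drawn. Then $X^m$ determines $(U_0,U_1)$, with $H(U_0)=2G\kappa m$ and $H(U_1)=2m$.

At each time with $2\ell<t\leq q-\ell$ we have $E_{g,i}=(M_{g,i}(1),M_{g,i}(-1))$. At these times,
\begin{gather*}
I(U_0;\alpha_g,P_g)=\kappa,\qquad I(U_0;E_g)=2\kappa,\\
H(\alpha_g,P_g|U_0)=H(\alpha_g|U_0)=H(b|U_0)=1\quad(b\in\mathcal{B}),\qquad
H(u_\circ\phi_c(\theta)|U_0)=\phi_c(\theta^\sigma(p)).
\end{gather*}

Each probed function depends on $O(1)$ of the independent signs and symbols in $(U_0,U_1)$, and each of these enters $O(1)$ probed functions. Call a probe \emph{isolated} if it is revealed while all probes sharing a variable with it are erased. A revealed probe is isolated with probability $1-O(\epsilon)$, uniformly in $N$ and $\sigma$. Given the erasure pattern, isolated probes depend on disjoint sets of variables, so their mutual informations add. Discard the other probes, apply Lemma \ref{lem:in} and let $q\to\infty$. This achieves
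\[
R_0=c_0+(1-O(\epsilon))\,3G\kappa\epsilon,\qquad
R_1=c_1+(1-O(\epsilon))\,\epsilon\big(2G+|\mathcal{B}|+\val(\sigma)/\kappa\big),
\]
because these rates are below $2G\kappa$ and $2$ once $\kappa$ exceeds a computable threshold. Taking the supremum over $\sigma$ gives $\kappa^4(C^\star-B_\kappa)\geq\val(\mathcal{T})-O(1/\kappa)$.

\subsection{From Labels to Permutations}

For a random sequence of labels $\mu^n$ define three nonnegative defects:
\begin{align*}
\Delta_1&=2-\tfrac1nH(u_\circ^n,v_\circ^n),\qquad\qquad
\Delta_2=\frac1n\sum_{i}\sum_{b\in\mathcal{B}}\big(1-H(b_i)\big),\\
\Delta_3&=\max\ \frac1n\sum_{i,g}\Big(\Pr\{\beta_{g,i}\neq\tilde\beta_{g,i}\}-\Pr\{\alpha_{g,i}\neq\tilde\alpha_{g,i}\}\Big).
\end{align*}
The maximum is over all couplings $(\mu^n,\tilde\mu^n)$ of the law of $\mu^n$ with itself.

\begin{lemma}\label{lem:rigid}
Let $\Delta=\Delta_1+\Delta_2+\Delta_3$. There is a homomorphism $\sigma$ from $\mathbb{F}$ to the permutations of $[n]$ such that
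\[
\frac1n\sum_i\Pr\{\theta_i\neq\theta^\sigma(i)\}=O(\Delta^{1/4}).
\]
\end{lemma}

\begin{IEEEproof}
It suffices to prove the bound $O(\sqrt\eta)$ for every $\eta\in(0,1]$ with $\Delta\leq\eta^2$.

\textit{Step 1: Uniform fresh signs.} By (F2) we may replace the fresh signs by an exactly uniform vector $\xi\in\{\pm1\}^{2n}$, changing at most $\eta n$ labels in expectation. This preserves $\theta^n$ and \eqref{eq:label}. Every self-coupling of the new sequence extends to a self-coupling of the old one, so the new sequence has $\Delta_3=O(\eta)$. By Pinsker's inequality it also satisfies
\begin{equation}\label{eq:bal}
\sum_i|\E b_i|=O(\eta n)\qquad(b\in\mathcal{B}).
\end{equation}

For $z\in\{\pm1\}^{2n}$ let $\tilde\xi$ be the coordinatewise product $\xi z$. Draw $\mu^n$ given $\xi$ and $\tilde\mu^n$ given $\tilde\xi$, conditionally independently. For a sign-valued function $f$ of $\mu^n$, put $\hat f(I)=\E[f\prod_{j\in I}\xi_j]$ and
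\[
\Gamma_f(z)\doteq\E[f\tilde f]=\sum_I\hat f(I)^2\prod_{j\in I}z_j.
\]
Note that $|\Gamma_f(z)-\Gamma_{f'}(z)|\leq4\Pr\{f\neq f'\}$. The bound on $\Delta_3$ gives
\begin{equation}\label{eq:star}
\sum_{i,g}\big(\Gamma_{\alpha_{g,i}}(z)-\Gamma_{\beta_{g,i}}(z)\big)\leq O(\eta n)\qquad\text{for every }z.
\end{equation}

\textit{Step 2: Each copy follows one coordinate.} Let $\delta_i=\sum_a\delta(f_{a,i})$. By (F3), $f_{a,i}$ differs from some $\pm\xi_{j(a,i)}$ with probability at most $K_0\delta_i$. Take the $z_j$ independent with mean $1/2$. Then $\E_z\Gamma_f=1/2$ for a fresh sign, while for a copy
\[
\E_z\Gamma_f\leq\tfrac12-\tfrac14\delta(f)+|\E f|.
\]
A product $f$ in a double transport at time $i$ differs from some $\pm\xi_j\xi_{j'}$ with probability at most $2K_0\delta_i$. Call it \emph{degenerate} if $j=j'$; in that case $1\leq|\E f|+4K_0\delta_i$. Whether or not $f$ is degenerate,
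\[
\big|\E_z\Gamma_f-\tfrac14\big|\leq|\E f|+8K_0\delta_i.
\]
There are fewer than $2\cdot2^{r'}$ such products at each time. So \eqref{eq:bal} and \eqref{eq:star} give
\[
\big(\Omega/4-16K_02^{r'}\big)\sum_i\delta_i\leq O(\eta n).
\]
Hence $\sum_i\delta_i=O(\eta n)$, and only $O(\eta n)$ products are degenerate. Moreover, \eqref{eq:star} remains true when each $f_{a,i}$ is replaced by $\xi_{j(a,i)}$.

\textit{Step 3: The coordinates are permuted.} After this replacement, the single transports contribute $\Omega\sum_j\nu(j)z_j$ to \eqref{eq:star}, where
\[
\nu(j)=\sum_{a\in I_j}\omega_a-\sum_an_a(j)\,\omega_a,\qquad n_a(j)=|\{i:j(a,i)=j\}|.
\]
Here $I_j$ is the set of copies whose origin has the same type, $u_\circ$ or $v_\circ$, as $\xi_j$. Take the $z_j$ independent with means $\sqrt\eta\,\mathrm{sgn}\,\nu(j)$. The double transports then contribute $O(\eta n)$ in modulus on average, so $\sum_j|\nu(j)|=O(\sqrt\eta\,n)$. Thus the integer $\nu(j)$ vanishes for all but $O(\sqrt\eta\,n)$ indices.

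Suppose $\nu(j)=0$. Since $\sum_{a\in I_j}\omega_a<(|I_j|+1)(r+1)^r$, we have $\sum_an_a(j)\leq r$. Comparing the lowest $r$ digits in base $r+1$ gives $n_a(j)=\one\{a\in I_j\}$. So each map $j(a,\cdot)$ agrees, outside $O(\sqrt\eta\,n)$ times, with a bijection onto the coordinates of its own type. Identify the coordinates of each type with $[n]$. We obtain permutations $\pi_{w,k}$ for the signs $u_{w,k}$, with $\pi_{e,0}$ the identity, and $\rho_s$ for the signs $v_s$.

\textit{Step 4: The permutations compose.} Substitute these permutations in \eqref{eq:star}, at a cost $O(\sqrt\eta\,n)$. The single transports now cancel exactly. For the double transport number $h$, with indices $(w,k,s)$, let $\Pi_h$ be the permutation matrix with ones at $(\pi_{w,k}(i),i)$, and $\Pi_h'$ the one with ones at $(\pi_{ws,k+1}(i),\rho_s(i))$. With $\Upsilon=\sum_h2^h(\Pi_h-\Pi_h')$, we get
\[
z'^{\top}\Upsilon z''\leq O(\sqrt\eta\,n)\qquad\text{for all }z',z''\in\{\pm1\}^n.
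\]
For any permutation matrix $\Pi$, take $z''$ uniform and $z'=\pm\Pi z''$. This gives $|\mathrm{tr}(\Pi^\top\Upsilon)|=O(\sqrt\eta\,n)$. Applying it to each $\Pi_h$ and $\Pi_h'$ yields $\mathrm{tr}(\Upsilon^\top\Upsilon)=O(\sqrt\eta\,n)$. So the integer matrix $\Upsilon$ has $O(\sqrt\eta\,n)$ nonzero entries. At a zero entry, $\Pi_h$ and $\Pi_h'$ agree for every $h$, by uniqueness of binary expansions.

Write $\approx$ for equality of permutations outside $O(\sqrt\eta\,n)$ points. This relation is preserved by inverses and by products of bounded length. We have shown that $\pi_{ws,k+1}\approx\pi_{w,k}\rho_s$. Hence
\[
\pi_{s_1\cdots s_k,\,k}\approx\rho_{s_1}\cdots\rho_{s_k}\qquad(s_1,\dots,s_k\in\Sigma,\ k\leq\ell).
\]
Let $\tau=\rho_e$. The case $k=2$ gives $\rho_s\tau\approx\tau\rho_s$ and $\rho_s\rho_{s^{-1}}\approx\tau^2$. Define $\sigma$ on the free generators by $\sigma(s)=\tau^{-1}\rho_s$. Then $\rho_s\approx\tau\sigma(s)\approx\sigma(s)\tau$ for all $s\in\Sigma$. Therefore $\pi_{w,\ell}\approx\tau^\ell\sigma(w)$ whenever $|w|\leq\ell$.

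\textit{Step 5: The pattern is correct.} Fix $w\in K$. For all but $O(\sqrt\eta\,n)$ times $i$, we have $\pi_{w,\ell}(i)=\pi_{e,\ell}(i)$ exactly when $\theta_w^\sigma(i)=1$. Distinct coordinates of $\xi$ are independent, so
\[
\sum_i\Big|\,\big|\E[u_{w,\ell,i}\,u_{e,\ell,i}]\big|-\theta^\sigma_w(i)\Big|=O(\sqrt\eta\,n).
\]
By \eqref{eq:theta}, \eqref{eq:bal} and $\E\theta_{w,i}\geq0$, it follows that $\sum_i|\E\theta_{w,i}-\theta_w^\sigma(i)|=O(\sqrt\eta\,n)$. Each summand equals $\Pr\{\theta_{w,i}\neq\theta_w^\sigma(i)\}$. Summing over $w\in K$ proves the lemma.
\end{IEEEproof}

\subsection{Proof of the Upper Bound}

Take codes achieving a pair with $2R_0+R_1=C^\star$, and let $n$ be large. We may assume $C^\star\geq B_\kappa$, since otherwise the upper bound in Proposition \ref{prop} is trivial. We have $I(W_0,W_1;T^n)\leq n\epsilon G(3\kappa+1)=O(n/\kappa^2)$. So \eqref{eq:o1} gives $R_0\leq c_0+O(\kappa^{-2})$, and hence
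\begin{equation}\label{eq:rates}
R_1\geq2-O(1/\kappa),\qquad R_0+R_1\geq2G\kappa-O(1).
\end{equation}
Let $\bar W=(W_0,T^n)$. Let $\bar\Delta_1,\bar\Delta_2,\bar\Delta_3$ be the defects of the conditional law of $\mu^n$ given $\bar W$, averaged over $\bar W$. We show that each is $O(1/\kappa)$. Put
\[
\Delta_0=\frac1n\sum_{i,g}\big[H(P_{g,i}|\alpha_{g,i},\bar W)+H(E_{g,i}|\bar W)\big],\qquad
\Xi=\frac1n\sum_{i,c}p_c\,H(u_{\circ,i}\phi_c(\theta_i)|\bar W).
\]

\textit{The defect $\bar\Delta_2$.} The information terms in the sum of \eqref{eq:o1} and \eqref{eq:o2} equal
\[
2I(W_0,W_1;T^n)-I(W_1;T^n|W_0)+I(W_1;T'^n|\bar W).
\]
Expand the last two terms one probe at a time. A probe revealing $f$ with probability $p$ contributes $p$ times the entropy of $f$ given the conditioning so far. For a probe in $T^n$ this is at least $pH(f|\bar W)$, and for a probe in $T'^n$ it is at most $pH(f|\bar W)$. The probes of $\alpha_g$ in $T'$ cancel the term $H(\alpha_g|\bar W)$ inside $H(\alpha_g,P_g|\bar W)$. We obtain
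\begin{equation}\label{eq:lag}
C^\star\leq B_\kappa+\epsilon\big(\Xi/\kappa-\Delta_0-\bar\Delta_2\big)+o(1).
\end{equation}
Since $\Xi\leq\log3$, this gives $\Delta_0+\bar\Delta_2\leq2/\kappa$ for large $n$.

\textit{The defect $\bar\Delta_1$.} The label $\mu_i$ is determined by $X^{i-1}$ and the current fresh signs, and $Q_{g,i}$ is determined by $(E_{g,i},\mu_i)$. The chain rule therefore gives $H(X^n|\bar W)\leq n(2-\bar\Delta_1+\Delta_0)$. On the other hand,
\[
nR_1-o(n)\leq I(W_1;X^n|W_0)\leq I(W_1;T^n|W_0)+H(X^n|\bar W).
\]
With \eqref{eq:rates}, this shows $\bar\Delta_1=O(1/\kappa)$.

\textit{The defect $\bar\Delta_3$.} Estimate $P_{g,i}$ from $(\alpha_{g,i},\bar W)$, and $E_{g,i}$ from $\bar W$, by the most likely values. Call time $i$ \emph{good} if all its estimates are correct. Each error probability is at most the corresponding conditional entropy, so the expected number of bad times is at most $n\Delta_0$.

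Draw $\bar W$, then a coupling $(\mu^n,\tilde\mu^n)$ attaining $\Delta_3$ for this value of $\bar W$. Complete each label sequence to a run of the code by its conditional law. The two runs share $\bar W$, and each has the law of the original code. We describe the pair $(X^n,\tilde X^n)$ to a reader who knows the relay functions but not $\bar W$.

Before time $i$, the reader can compute the relay inputs of both runs at time $i$. We give the four fresh signs, and one bit saying whether $i$ is good in both runs. The reader now knows both labels. If $i$ is not good in both runs, we give all $4G$ source symbols. Otherwise, for each $g$:
\begin{itemize}
\item If $\alpha_g=\tilde\alpha_g$, then $P_g=\tilde P_g$ and we give one symbol. If not, we give two.
\item We have $E_g=\tilde E_g$. If $\beta_g=\tilde\beta_g$, then $Q_g=\tilde Q_g$ and we give one symbol. If not, then $Q_g=\tilde P_g'$ and $\tilde Q_g=P_g'$. The reader knows both already, and we give nothing.
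\end{itemize}
Transport $g$ thus costs $2+\one\{\alpha_g\neq\tilde\alpha_g\}-\one\{\beta_g\neq\tilde\beta_g\}$ symbols, and at most three more if the time is bad in either run. This is a prefix code, so
\[
n(R_0+R_1)-o(n)\leq H(X^n)\leq H(X^n,\tilde X^n)\leq5n+n\kappa\big(2G-\bar\Delta_3+6G\Delta_0\big).
\]
With \eqref{eq:rates}, this shows $\bar\Delta_3=O(1/\kappa)$.

\textit{Conclusion.} Fix a value $\bar w$ of $\bar W$ and take $\sigma$ from Lemma \ref{lem:rigid}. Let $e_i=\Pr\{\theta_i\neq\theta^\sigma(i)|\bar w\}$. The binary entropy of $p$ is at most $2\sqrt p$, so
\[
H(u_{\circ,i}\phi_c(\theta_i)|\bar w)\leq H(\phi_c(\theta_i)|\bar w)+\Pr\{\phi_c(\theta_i)=1|\bar w\}\leq\phi_c(\theta^\sigma(i))+3\sqrt{e_i}.
\]
Average over $i$, $c$ and $\bar w$. Jensen's inequality and $\val(\sigma)\leq\val(\mathcal{T})$ give $\Xi\leq\val(\mathcal{T})+O(\kappa^{-1/8})$. Substituting in \eqref{eq:lag} and letting $n\to\infty$ completes the proof of Proposition \ref{prop} and of Theorem \ref{thm:1}.

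\section{Proof of Theorem \ref{thm:2}}

The channel is a probe channel with $T=T_0$, $T'=(T_1,T_2)$, $c_1=0$ and $c_0=\delta\Lambda$, where $\Lambda=\log(1/\delta)$. Write $\bar T=(T,T')$. Constants in this section depend only on $\gamma$.

Suppose that, under some conditioning, $J=1$ has probability $a$ and $Z=1$ has probability $b$. These events are disjoint, and a direct calculation gives
\begin{equation}\label{eq:var}
2(\E f_0)^2+\sum_{j=0}^2\mathrm{Var}f_j\leq6-4\,(b+\gamma a-ab),
\end{equation}
with equality if $\E f_2=0$. For $x\geq0$ define
\[
V(x)=\min\Big\{\sum_{j\geq0}\big(\tfrac12p_j^2+\gamma jp_j\big):\ p_j\geq0,\ \sum_jp_j=x\Big\}.
\]
The minimizer is the water-filling solution $p_j=(\nu-\gamma j)_+$, with $\nu=V'(x)$. When exactly $k$ terms are positive, $\nu=x/k+\gamma(k-1)/2$ and $V(x)=\frac12\sum_{j<k}(\nu^2-\gamma^2j^2)$. Evaluating at $x=1$ gives
\[
F(\gamma)=2+4V(1).
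\]

\subsection{Achievability}

Let $(p_0,\dots,p_{k-1})$ be the minimizer for $x=1$. Let $U_1=(\tau,D)$, where $\tau$ has law $p$ and $D$ is an independent uniform sign. The source sends $U_1$ in a preamble of $k$ slots, during which the relay listens. From then on the relay uses the sign $D$.

There follow $q$ periods. Each has $k$ frames of $M$ slots, and the frames are numbered $k-1,\dots,0$ in order of time. For each period the source draws a uniform position in $[M]$ and sends a single 1 at that position in every frame. Let $U_0$ be the list of positions. The relay listens throughout frame $\tau$, talks at the marked position in each later frame of the period, and is otherwise idle. This is a scheme of length $m=k+qkM$.

Given $U_0$, the marked slot of frame $j$ has $b=p_j$ and $a=\sum_{j'>j}p_{j'}$, while the other slots have $a=b=0$. Over one period,
\[
\sum(b+\gamma a-ab)=1+\gamma\sum_jjp_j-\tfrac12\Big(1-\sum_jp_j^2\Big)=\tfrac12+V(1).
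\]
For a fixed scheme, a second-order expansion of entropy around the uniform law gives, as $\epsilon\to0$,
\begin{align*}
I(U_0;T^m)&=\epsilon\sum_i\mathrm{Var}\big(\E[f_{0,i}|U_0]\big)+o(\epsilon),\\
I(U_1;\bar T^m|U_0)&=\epsilon\sum_{i,j}\E\,\mathrm{Var}(f_{j,i}|U_0)+o(\epsilon).
\end{align*}
After the preamble, \eqref{eq:var} holds with equality given $U_0$, and the squared means $(\E f_{0,i})^2$ sum to at most $k/M$ per period.

Fix $\eta\in(0,1)$ and take $M=\lfloor(1-\eta)/(k\delta)\rfloor$. For small $\delta$ we have $\log M>kMc_0$. So for large $q$ and small $\epsilon$, the constraints $mR_j\leq H(U_j)$ in Lemma \ref{lem:in} are inactive. Letting $\epsilon\to0$ and then $q\to\infty$,
\[
\liminf_{\epsilon\to0}\frac{C^\star-2c_0}{\epsilon}\geq6-\frac{F(\gamma)+2k/M}{kM}.
\]
Letting $\delta\to0$ and then $\eta\to0$ gives the required lower bound on $C^\star$.

\subsection{Proof of the Upper Bound}

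Take codes achieving a pair with $2R_0+R_1=C^\star$. The pair $(c_0,0)$ is achievable, so $C^\star\geq2c_0$. By \eqref{eq:o2}, $R_0+R_1\leq c_0+O(\epsilon)$. Hence $R_0\geq\delta\Lambda-O(\epsilon)$. Put
\[
\mathcal{F}_i=(W_0,\bar T^{i-1}),\qquad a_i=\Pr\{J_i=1|\mathcal{F}_i\},\qquad b_i=\Pr\{Z_i=1|\mathcal{F}_i\}.
\]
Let $\langle\cdot\rangle$ denote expectation averaged over time, and let $\Phi=\langle b+\gamma a-ab\rangle$. A sign with mean $\sqrt{2\epsilon\ln2}\,f$ has entropy $1-\epsilon f^2+O(\epsilon^2)$. By the chain rule, up to $O(n\epsilon^2)$,
\[
I(W_0;T^n)\leq\epsilon\sum_i\E(a_i+b_i)^2,\qquad
I(W_1;\bar T^n|W_0)\leq\epsilon\sum_{i,j}\E\,\mathrm{Var}(f_{j,i}|\mathcal{F}_i).
\]
Lemma \ref{lem:out} and \eqref{eq:var} now give $C^\star\leq2c_0+\epsilon(6-4\Phi)+O(\epsilon^2)+o(1)$. It remains to prove that, for large $n$,
\begin{equation}\label{eq:goal}
\Phi\geq\delta\big(\tfrac12+V(1)\big)-O(\zeta),\qquad\zeta\doteq\delta/\Lambda+\epsilon.
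\end{equation}
Since $V(1)\leq1/2$, we may assume $\Phi\leq\delta$. Then $\langle a+b\rangle=O(\delta)$, because $b+\gamma a-ab\geq\gamma(a+b)/2$.

\textit{A family of auxiliary receivers.} Fix $s\in[\gamma,1]$ and put
\[
N_i=\one\{a_i+b_i>s\},\qquad r_i=\Pr\{N_i=1|N^{i-1},\bar T^{i-1}\},\qquad\lambda_i=\min\{\Lambda,\log(1/r_i)\}.
\]
These are functions of $\mathcal{F}_i$, and $\langle r\rangle=\langle N\rangle=O(\delta)$ by Markov's inequality. First,
\begin{equation}\label{eq:e1}
H(W_0)\geq\sum_iI(W_0;N_i|N^{i-1},\bar T^{i-1})=\sum_iH(N_i|N^{i-1},\bar T^{i-1})\geq n\langle N\lambda\rangle.
\end{equation}
Second, let $\mathcal{P}_i=(N^{i-1},Z^{i-1},\bar T^{i-1})$. Given $(\mathcal{P}_i,N_i,Z_i)$, the probes $\bar T_i$ are independent of $W_0$. Hence
\[
H(W_0)-o(n)\leq I(W_0;N^n,Z^n,\bar T^n)\leq\sum_i\big[H(N_i|\mathcal{P}_i)+H(Z_i|\mathcal{P}_i,N_i)\big].
\]
For a bit $B$ and a function $\lambda\geq0$ of the conditioning, comparison with the law $(1,2^{-\lambda})/(1+2^{-\lambda})$ gives
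\[
H(B|\cdot)\leq\E[B\lambda]+2\,\E\,2^{-\lambda}.
\]
For $N_i$ we use $\lambda_i(1-J_i)$, which is allowed because $J_i$ is a function of $Z^{i-1}$. For $Z_i$ we use $\Lambda(1-N_i)$. The terms $2^{-\lambda}$ are at most $J_i+r_i+\delta$ and $N_i+\delta$ respectively. So, for large $n$,
\begin{equation}\label{eq:e2}
H(W_0)\leq n\big\langle N\lambda(1-a)+\Lambda(1-N)b\big\rangle+O(n\delta).
\end{equation}
Subtracting $1-s$ times \eqref{eq:e1} from \eqref{eq:e2} gives
\[
\frac snH(W_0)\leq\Lambda\big\langle N(s-a)_++(1-N)b\big\rangle+O(\delta)=\Lambda\big\langle\min\{(s-a)_+,b\}\big\rangle+O(\delta).
\]
Now $b-\min\{(s-a)_+,b\}=(a+b-s)_+-(a-s)_+$. Using the lower bound on $R_0$, we get, uniformly in $s\in[\gamma,1]$,
\begin{equation}\label{eq:hinge}
\big\langle(a+b-s)_+-(a-s)_+\big\rangle\leq\langle b\rangle-s\delta+O(\zeta).
\end{equation}
In particular, $s=1$ gives $\langle b\rangle\geq\delta-O(\zeta)$.

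\textit{Combining the receivers.} Let $\Psi(x)=x^2/2-V(x)$. We have $V''=1/k$ where $k$ terms are positive. So $\Psi$ vanishes on $[0,\gamma]$ and $0\leq\Psi''\leq1$, and therefore
\[
\Psi(x)=\int_\gamma^1(x-s)_+\Psi''(s)\,ds\qquad(0\leq x\leq1).
\]
Shifting the minimizer for $V(a)$ up by one index and setting $p_0=b$ shows that $V(a+b)\leq V(a)+\gamma a+b^2/2$. Equivalently, $ab-\gamma a\leq\Psi(a+b)-\Psi(a)$. Integrate \eqref{eq:hinge} against $\Psi''(s)\,ds$, whose total mass is $\Psi'(1)\leq1$. This yields
\[
\langle ab-\gamma a\rangle\leq\Psi'(1)\big(\langle b\rangle-\delta\big)+\delta\Psi(1)+O(\zeta).
\]
Consequently
\[
\Phi\geq\big(1-\Psi'(1)\big)\big(\langle b\rangle-\delta\big)+\delta\big(1-\Psi(1)\big)-O(\zeta).
\]
The first term is at least $-O(\zeta)$, and $1-\Psi(1)=\frac12+V(1)$. This proves \eqref{eq:goal} and Theorem \ref{thm:2}.

\section{Summary and Discussions}

The degraded relay channel and the degraded broadcast channel have single-letter capacities, but the capacity region of their combination cannot be computed from the channel law. For the alphabets \eqref{eq:sizes} it also has no finite-letter formula with bounded auxiliaries. In both constructions the relay eventually decodes everything. The difficulty lies in what it can usefully send before then, from partial knowledge of the common message that depends on the private one.

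Both results carry over to two private messages, since destination 1 can decode whatever destination 2 can. They also carry over to the two-relay channel of \cite{BP}, by making the second relay trivial. We have not shown that a single degraded BRC-CR with rational transition probabilities has an uncomputable region, nor decided whether the region is computable when the alphabets are fixed.

\end{document}
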